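# The Sample Complexity of Stochastic Convex Optimization with Unknown Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lawrence, Kalinsky, Bradfield, Carmon and Hinder showed that one algorithm can match the known-parameter sample complexity of stochastic convex optimization in three norms without knowing the distance to optimality. We determine how far such adaptivity extends. First, we characterize, up to universal constants, every even comparator-dependent error bound that an algorithm can attain. Second, we compute the price of adapting to all $p$-norms, all symmetric norms, all unconditional norms, and all norms, with sharp dependence on dimension, sample size and confidence. At constant confidence and large sample size, these prices are $\sqrt{\ln\ln d}$, $\sqrt{\ln\ln d}$, $\sqrt{\ln d}$ and $\sqrt d$. Third, we give one algorithm that needs only a loose bound on the gradients, retains the three-norm guarantee, and competes with every symmetric norm at the optimal price.

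## 1 Introduction

A guarantee for stochastic convex optimization is a guarantee in some norm. It multiplies the norm of a minimizer by a measure of the gradients in the dual norm. Changing the norm can change this product by a power of the dimension $d$. The best choice depends on the minimizer, so the norm is as much an unknown problem parameter as the distance to optimality.

Lawrence et al. [1] proved that, in terms of samples, adapting to the distance is free, and so is choosing among three norms. Suppose the sample gradients have Euclidean norm at most $L$ and $j$th coordinate at most $\mathbf L_j$ in absolute value. Given upper estimates of these constants that are accurate to a factor $\tilde O(\sqrt n)$, their Theorem 3 uses $3n$ samples to find a point $z$ such that, with probability $1-\delta$,
$$
F(z)-F^\star\le O\Big(\tfrac1{\sqrt n}\Big)\min\Big\{L\|x^\star\|_2\sqrt{\ln\tfrac1\delta},\ \|\mathbf L\|_\infty\|x^\star\|_1\sqrt{\ln\tfrac d\delta},\ \|\mathbf L\|_1\|x^\star\|_\infty\sqrt{\ln\tfrac1\delta}\Big\}.\tag{1}
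$$
They train one model per norm and choose among the models on a validation set. With $K$ norms, the analysis of that step loses a factor $\sqrt{\ln K}$. This leaves open which families of norms can replace the three in (1), and at what cost.

**Our contributions.** Write $\tau=\ln(7/\delta)$.

1. We characterize the attainable error bounds by a single Rademacher average (Theorem 1). Every attainable bound is matched, up to a constant, by a method that knows nothing about the distance to optimality. This gives a formula for the price of adapting to any family of norms.
2. We evaluate the formula for four infinite families, with matching upper and lower bounds (Theorem 2 and Table 1). In particular, (1) cannot be extended for free to all $p$-norms, even with known Lipschitz constants.
3. We strengthen (1) to a bound that holds for all symmetric norms at once, with unknown distance and loosely known Lipschitz constants (Theorem 3). The three original norms remain free. At constant confidence the others cost the optimal factor $\sqrt{\ln\ln d}$, where a union bound over a polynomial-size net would cost $\sqrt{\ln d}$.

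| Family $\mathcal N$ | Price $a_{\mathcal N}$ |
|---|---|
| All $p$-norms, $1\le p\le\infty$ | $\sqrt{1+(\ln\ln d)/\tau}$ |
| All symmetric norms | $\sqrt{\ln(e+(\ln d)/\tau)}$ |
| All unconditional norms | $\sqrt{\ln(e+d/\tau)}$ |
| All norms | $\sqrt{1+d/\tau}$ |

*Table 1. The worst-case price of adapting to $\mathcal N$ is $\Theta(\min\{a_{\mathcal N},\sqrt{n/\tau}\})$.*

### 1.1 Related work

**Parameter-free optimization.** Carmon and Hinder [2] introduced the price of adaptivity and proved lower bounds for unknown distance and Lipschitz constant. Their results show that some estimate of the Lipschitz constant is necessary. Kreisler, Carmon and Hinder [3] avoid this requirement for objectives composed of a model and a loss, by clipping the model at inference time. We work with general convex losses. The closest work is [1], whose localization by norm-regularized empirical risk minimization (ERM) is the first stage of our method.

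**Adapting to several norms.** Foster et al. [4] and Cutkosky [5] obtain online regret bounds for many norms simultaneously. Martínez-Rubio and Orabona [6] match the best of finitely many accelerated rates in smooth optimization. These results allow logarithmic overheads. Foster, Rakhlin and Sridharan [7] study which adaptive regret bounds are achievable, and Theorem 1 answers a statistical version of their question.

**Bagging.** Our known-radius subroutine averages ERMs over subsamples, an idea due to Breiman [8] whose stability is studied in [9]. We convert a leave-one-out bound to high probability with the forward and reverse martingales of Aden-Ali et al. [10]. Montasser [11] combines bagging, leave-one-out analysis and suffix averaging for robust classification. We prove the version we need as a tool and do not count it among our contributions.

**Symmetric norms.** Reducing symmetric norms to dyadic top-$j$ norms and to polynomially many ordered norms is a technique from approximation algorithms [12, 13].

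### 1.2 Notation

The domain $\mathcal X\subseteq\mathbb R^d$ is closed, convex and contains $0$. Each $f(\cdot;s):\mathbb R^d\to\mathbb R$ is convex. (A differentiable Lipschitz loss given only on $\mathcal X$ extends to $\mathbb R^d$ as the supremum of its tangent planes.) The samples $S_i$ are i.i.d., $f_i=f(\cdot;S_i)$, and $F=\mathbb E f(\cdot;S)$ is finite and attains its minimum $F^\star$ on $\mathcal X$. We assume the usual measurability. Throughout, $d\ge3$, $\delta\le1/4$, $n\ge\tau$ and $[t]=\{1,\dots,t\}$. Asymptotic notation hides only universal constants.

Let $h_C(x)=\max_{g\in C}\langle g,x\rangle$. Let $G(s)$ be the closed symmetric convex hull of all subgradients of $f(\cdot;s)$, so that $|f(x;s)-f(y;s)|\le h_{G(s)}(x-y)$. A *gradient set* for a problem is an origin-symmetric convex body $G$ that contains $G(S)$ almost surely.

For vectors $g_i$ and independent uniform signs $\epsilon_i$, write $\xi=\sum_i\epsilon_ig_i$. Given a norm with dual $\|\cdot\|_*$ and a list of compact symmetric convex sets $C_i$, define
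$$
W=\max_{g_i\in C_i}\mathbb E_\epsilon\|\xi\|_*,\qquad Q=\max_{\|x\|\le1}\sum_i h_{C_i}(x)^2,\qquad \rho=W+\sqrt{\tau Q}.
$$
We write $\rho(S_{1:t})$ when $C_i=G(S_i)$, $\rho(g_{1:n})$ when $C_i=[-g_i,g_i]$, and $\rho(G)$ for $n$ copies of $G$. The same conventions apply to $W$ and $Q$. The definitions extend to a seminorm $\|\cdot\|_*=h_{\mathcal K}$ by using $\mathcal K$ as the unit ball, and we set $0/0=0$. Each of $W$, $\sqrt Q$ and $\rho$ is monotone in the sets, and monotone and homogeneous in $\|\cdot\|_*$.

Our benchmark is the *rate*
$$
r(G,\|\cdot\|)=\frac{\rho(G)}n=\frac{W(G)}n+L\sqrt{\frac\tau n},\qquad L=\max_{g\in G}\|g\|_*.
$$
As Section 3 confirms, even an algorithm that is told $G$, the norm, and a bound $\|x^\star\|\le R$ has worst-case error $\Omega(rR)$.

A norm is *unconditional* if it is invariant under sign changes of coordinates, and *symmetric* if it is also invariant under permutations. The vector $x^\downarrow$ lists the $|x_j|$ in nonincreasing order. Every symmetric norm satisfies
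$$
\langle x,g\rangle\le\langle x^\downarrow,g^\downarrow\rangle\le\|x\|\,\|g\|_*.\tag{2}
$$

**Paper outline.** Section 2 builds a subroutine for a single norm. Section 3 characterizes the attainable guarantees and derives Table 1. Section 4 treats unknown gradient sets. The appendices contain standard inequalities and the lower-bound examples.

## 2 Adapting to the distance in an arbitrary norm

We will handle a family of norms by merging it into one norm, which may depend on data. We therefore need a method that works in any norm and only requires control of the variance in one direction at a time.

**Condition 1.** The norm and a known $\lambda>0$ satisfy the following, where $\beta=n\lambda/\tau$:

- (a) $\mathbb E W(S_{1:n})\le n\lambda$;
- (b) $\mathbb E\,h_{G(S)}(x)^2\le\beta\lambda$ whenever $\|x\|\le1$;
- (c) almost surely, $\|g\|_*\le\beta$ for all $g\in G(S)$.

> **Algorithm 1.** Input: a norm, $\lambda$, and $f_1,\dots,f_{3n}$.
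>
> 1. Let $\hat x$ minimize $H(x)=\frac1n\sum_{i=2n+1}^{3n}f_i(x)+105\lambda\|x\|$ over $\mathcal X$, with $\hat x=0$ if there is no minimizer. Set $R=2\|\hat x\|$ and $\mathcal X_R=\{x\in\mathcal X:\|x\|\le R\}$.
> 2. For $A\subseteq[2n]$, let $x(A)$ be the minimizer of $\sum_{i\in A}f_i$ over $\mathcal X_R$ with least Euclidean norm. Let $y_t$ be the average of $x(A)$ over all $A\subseteq[t-1]$.
> 3. Output $z=\frac1n\sum_{t=n+1}^{2n}y_t$.

**Stage 1: Finding the radius.** Put $\zeta_-=84\lambda$ and $\zeta_+=126\lambda$. Let $x_\pm$ minimize $F+\zeta_\pm\|\cdot\|$ over $\mathcal X$, and let $R_\pm=\|x_\pm\|$. The next lemma adapts [1, Lemma 2].

**Lemma 1.** Under Condition 1, $R_+\le R\le4R_-$ with probability at least $1-2e^{-\tau}$.

*Proof.* Fix either sign. By optimality, some $g\in\partial F(x_\pm)$ satisfies $\langle g,x-x_\pm\rangle\ge\zeta_\pm(R_\pm-\|x\|)$ for all $x\in\mathcal X$. By Fact 1 (Appendix A), $g=\mathbb Eg(S)$ for a selection $g(s)\in\partial f(x_\pm;s)$.

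Let $Z=\|\sum_{i=2n+1}^{3n}(g(S_i)-g)\|_*$. Symmetrization gives $\mathbb EZ\le2n\lambda$. By Fact 2, with probability at least $1-e^{-\tau}$,
$$
Z\le2n\lambda+\sqrt{2\tau(n\beta\lambda+8n\beta\lambda)}+2\beta\tau/3\le7n\lambda.
$$
On this event, convexity gives, for all $x\in\mathcal X$,
$$
H(x)-H(x_\pm)\ge(105\lambda-\zeta_\pm)(\|x\|-R_\pm)-7\lambda(\|x\|+R_\pm).
$$
For the minus sign, the right side is $14\lambda(\|x\|-2R_-)$. Hence $H$ has a minimizer and $\|\hat x\|\le2R_-$. For the plus sign it is $14\lambda(R_+-2\|x\|)$, so $R_+\le2\|\hat x\|$. ∎

**Stage 2: Optimizing in the ball.** The radius is independent of $S_{1:2n}$, so we treat it as fixed.

**Lemma 2.** Under Condition 1, $F(z)\le\min_{\mathcal X_R}F+21\lambda R$ with probability at least $1-3e^{-\tau}$.

*Proof.* Assume $R>0$. Let $u$ minimize $F$ on $\mathcal X_R$, and put $D_t=f_t(y_t)-f_t(u)$. Let $\mathcal H_t$ be generated by the unordered sample $S_{1:t}$ together with $S_{t+1},\dots,S_{2n}$, and let $m_t=\mathbb E[D_t\mid\mathcal H_t]$.

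We first bound $m_t$. Fix the samples, let $A=\{i\in[t]:\epsilon_i=1\}$, and set $v_i^\pm=\mathbb E_\epsilon[x(A)\mid\epsilon_i=\pm1]$. Exchangeability gives $tm_t=\sum_{i\le t}(f_i(v_i^-)-f_i(u))$. By Jensen's inequality and the definition of $x(A)$,
$$
\sum_{i\le t}f_i(v_i^+)\le2\,\mathbb E_\epsilon\sum_{i\in A}f_i(x(A))\le2\,\mathbb E_\epsilon\sum_{i\in A}f_i(u)=\sum_{i\le t}f_i(u).
$$
Choose $g_i\in\partial f_i(v_i^-)$. Since $v_i^+-v_i^-=2\mathbb E_\epsilon[\epsilon_ix(A)]$,
$$
tm_t\le\sum_{i\le t}\langle g_i,v_i^--v_i^+\rangle=-2\,\mathbb E_\epsilon\langle\xi,x(A)\rangle\le2R\,W(S_{1:2n}).
$$
The triangle inequality gives $\mathbb EW(S_{1:2n})\le2n\lambda$. By Lemma 4 (Appendix A), $W(S_{1:2n})\le5n\lambda$ with probability at least $1-e^{-\tau}$. In that case $m_t\le10\lambda R$ for all $t>n$.

Next, set $\eta=1/(4R\beta)$, so that $|\eta D_t|\le1/2$. For $|w|\le1/2$ we have $e^{w-w^2}\le1+w$ and $e^{-w+w^2}\le1-w+3w^2$. Together with Condition 1(b), these give
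$$
\mathbb E[e^{\eta D_t-\eta^2D_t^2}\mid\mathcal H_t]\le e^{\eta m_t},\qquad
\mathbb E[e^{-\eta D_t+\eta^2D_t^2}\mid S_{1:t-1}]\le e^{-\eta(F(y_t)-F(u))+12\eta^2R^2\beta\lambda}.
$$
The fields $\mathcal H_t$ grow as $t$ decreases, and $D_t$ is $\mathcal H_{t-1}$-measurable. We may therefore iterate the first bound backward in time and the second forward. By Markov's inequality, with probability at least $1-2e^{-\tau}$,
$$
\sum_t(D_t-\eta D_t^2-m_t)\le\frac\tau\eta,\qquad
\sum_t\big(F(y_t)-F(u)-D_t+\eta D_t^2\big)\le12n\eta R^2\beta\lambda+\frac\tau\eta,
$$
where $t$ runs from $n+1$ to $2n$. Adding these gives $\sum_t(F(y_t)-F(u))\le(10+3+8)n\lambda R$. Convexity of $F$ finishes the proof. ∎

**Proposition 1.** Under Condition 1, with probability at least $1-5e^{-\tau}$,
$$
F(z)\le F(u)+126\lambda\|u\|\quad\text{for all }u\in\mathcal X.
$$

*Proof.* Work on the events of Lemmas 1 and 2. By the definition of $x_+$, it suffices to show $F(z)\le F(x_+)+\zeta_-R_+$. We know that $F(z)\le\min_{\mathcal X_R}F+\zeta_-R/4$ and $x_+\in\mathcal X_R$. This settles the case $R/4\le R_+$.

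Otherwise $R/4=(1-\theta)R_++\theta R_-$ for some $\theta\in[0,1]$. Then $(1-\theta)x_++\theta x_-\in\mathcal X_R$, and
$$
F(z)\le(1-\theta)(F(x_+)+\zeta_-R_+)+\theta(F(x_-)+\zeta_-R_-)\le F(x_+)+\zeta_-R_+
$$
by the definition of $x_-$. ∎

## 3 Which guarantees can be attained?

In this section the gradient set $G$ is known. A *guarantee* is an even function $B:\mathbb R^d\to[0,\infty]$ that is positive away from the origin. It need not be convex or homogeneous. We call $B$ *attainable* if some possibly randomized algorithm using $n$ samples returns, on every problem with gradient set $G$, a point $z\in\mathcal X$ with
$$
\mathbb P\big(F(z)\le F(u)+B(u)\text{ for all }u\in\mathcal X\big)\ge1-\delta.
$$
Define $\|g\|_B=\sup_{u\ne0}\langle g,u\rangle/B(u)$. Let $r(G,B)\in[0,\infty]$ be the rate obtained by using $\|\cdot\|_B$ as the dual norm.

**Theorem 1.** For every gradient set $G$ and guarantee $B$:

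1. If $r(G,B)\le1$, then Algorithm 1, run with a suitable norm, attains $1260B$.
2. If $B$ is attainable, even just for $\mathcal X=\mathbb R^d$, then $r(G,B)\le138$.

*Proof of part 1.* The function $\|\cdot\|_B$ is finite on $G$, so it is a seminorm. Let $N$ be the norm whose dual is $\|\cdot\|_B+\varepsilon\|\cdot\|_2$, with $\varepsilon>0$ small enough that $r(G,N)\le2$. Then $N\le B$. For this norm, $W(G)\le2n$ and $L\le2\sqrt{n/\tau}\le2n/\tau$. Condition 1 therefore holds with batch size $\lfloor n/3\rfloor\ge n/5$ and $\lambda=10$. Apply Proposition 1.

*Proof of part 2.* Let $\mathcal U$ be a finite symmetric set of nonzero points where $B$ is finite, and let $\mathcal K=\operatorname{conv}\{u/B(u):u\in\mathcal U\}$. Define $L$ and $W=W(G)$ using the seminorm $h_{\mathcal K}$. We show that $L\sqrt{\tau/n}\le10$ and $W/n\le128$. Taking the supremum over $\mathcal U$ then proves the claim.

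The values of $B$ may span arbitrarily many scales. To remove the scale, we build a problem on which even achieving $F(z)<0$ requires solving an estimation task.

*Step 1: a reduction.* Fix $c\ge0$ and define
$$
\psi(x)=\min_{\pi\ge0,\ \sum_{u\in\mathcal U}\pi_u\le1}\Big\{c\sum_u\pi_uB(u)+h_G\Big(x-\sum_u\pi_uu\Big)\Big\}.
$$
This function is convex and satisfies $\psi(x)-\psi(y)\le h_G(x-y)$, so its subgradients lie in $G$. For $s\in G$, the loss $f(x;s)=\frac12(\psi(x)-\langle s,x\rangle)$ also has its subgradients in $G$.

Write $\mu=\mathbb ES$. Let $\pi(x)$ attain the minimum defining $\psi(x)$; it does not depend on $\mu$. Since $h_G\ge\langle\mu,\cdot\rangle$,
$$
2F(x)\ge\sum_u\pi_u(x)\big(cB(u)-\langle\mu,u\rangle\big).\tag{3}
$$
Also $F(0)=0$ and $2F(u)\le cB(u)-\langle\mu,u\rangle$ for $u\in\mathcal U$. Thus $F$ has a minimizer in $\mathcal U\cup\{0\}$.

From the algorithm's output $z$, form $v=\sum_u\pi_u(z)u\big/\sum_u\pi_u(z)B(u)\in\mathcal K$, with $v=0$ if $\pi(z)=0$. If $h_{\mathcal K}(\mu)>c+2$, then some $u\in\mathcal U$ has $F(u)+B(u)<0$. The guarantee forces $F(z)<0$, and (3) then forces $\langle\mu,v\rangle>c$. We have shown
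$$
h_{\mathcal K}(\mu)>c+2\quad\Longrightarrow\quad\mathbb P(\langle\mu,v\rangle>c)\ge1-\delta.\tag{4}
$$

*Step 2: bounding $L$.* Take $g\in G$ with $h_{\mathcal K}(g)=L$, and set $c=0$ and $\gamma=\frac15\sqrt{\tau/n}$. Consider the two distributions on $\{g,-g\}$ with means $\pm\gamma g$. If $\gamma L>2$, then by (4) the sign of $\langle g,v\rangle$ distinguishes them with both error probabilities at most $\delta$. Data processing for the Kullback–Leibler divergence gives
$$
\frac{3\tau}{25}=3n\gamma^2\ge n\gamma\ln\frac{1+\gamma}{1-\gamma}\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac12\ln\frac3{4\delta}\ge\frac\tau7,
$$
a contradiction. Hence $L\sqrt{\tau/n}\le10$. Since $\tau\ge\ln28$, we also get $L^2/n\le36$.

*Step 3: bounding $W$.* We use a standard hidden-sign construction. Take $n$ vectors attaining $W$ and list each of them $128$ times, obtaining $g_1,\dots,g_m$ with $m=128n$. Draw signs $\epsilon_j$, and let $S=\epsilon_Jg_J$ for a uniform index $J$. Then $\mu=\frac1m\sum_j\epsilon_jg_j$.

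Put $M=\mathbb Eh_{\mathcal K}(\mu)$. A sum of $128$ signs has mean absolute value at least $8$ by Fact 3. Jensen's inequality over these absolute values gives $M\ge8W/m$.

Suppose $M\ge8$, and take $c=M/2$. The Efron–Stein inequality gives $\operatorname{Var}h_{\mathcal K}(\mu)\le L^2/m\le36/128$. By Chebyshev's inequality, $h_{\mathcal K}(\mu)>c+2$ with probability at least $0.9$. So (4) implies $\mathbb E|\langle\mu,v\rangle|\ge M/4$.

On the other hand, split $\mu$ according to whether an index was sampled. At most $n$ indices are sampled, independently of the signs, so they contribute at most $W/m$ to $\mathbb E|\langle\mu,v\rangle|$. The remaining signs are conditionally independent of $v$, so they contribute at most $L/\sqrt m$. Thus $M/4\le M/8+6/\sqrt{128}$, which contradicts $M\ge8$. We conclude that $W/n\le16M<128$. ∎

If $B$ is constant on $\mathcal U$, the point $u$ used in (4) can be taken to minimize $F$. The proof then uses the guarantee only at minimizers. This has two consequences:

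- For positively homogeneous $B$, we may take $\mathcal U\subseteq\{B=1\}$. Part 2 then holds under the weaker requirement $F(z)-F^\star\le\inf_{x^\star}B(x^\star)$, where the infimum is over minimizers.
- Taking $B=\varepsilon$ on a ball of radius $R$ and $B=\infty$ elsewhere shows that the known-parameter minimax error is at least $r(G,\|\cdot\|)R/138$. Part 1 matches this up to a constant.

### 3.1 The price of adapting to a family of norms

For a family $\mathcal N$, let $B_{\mathcal N}(u)=\inf_{\|\cdot\|\in\mathcal N}r(G,\|\cdot\|)\,\|u\|$. Up to a constant, this is the minimax error for an algorithm that is told the best norm and the distance. Let $\mathrm{PoA}(\mathcal N,G)$ be the infimum of all $a$ for which $aB_{\mathcal N}$ is attainable.

We have $\|g\|_{B_{\mathcal N}}=\sup_{\mathcal N}\|g\|_*/r(G,\|\cdot\|)$. Hence $r(G,B_{\mathcal N})\ge1$, while the term $L\sqrt{\tau/n}$ in this rate is at most $1$. Theorem 1 gives
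$$
\mathrm{PoA}(\mathcal N,G)=\Theta\Big(1+\max_{g_1,\dots,g_n\in G}\mathbb E\sup_{\|\cdot\|\in\mathcal N}\frac{\|\xi\|_*}{\rho(G)}\Big),\tag{5}
$$
where $\rho$ is computed in the same norm as the numerator. As $B_{\mathcal N}$ is homogeneous, (5) also holds if we only compete with minimizers.

The maximum in (5) is at most
$$
\Gamma(\mathcal N):=\sup_{g_1,\dots,g_n\in\mathbb R^d}\mathbb E\sup_{\|\cdot\|\in\mathcal N}\frac{\|\xi\|_*}{\rho(g_{1:n})}.
$$

**Lemma 3.** The following bounds hold, with seminorms allowed as duals.

- (a) Every family has $\Gamma\le\sqrt{\min\{d,n\}/\tau}$.
- (b) A family with $K$ members has $\Gamma\le4\sqrt{1+(\ln K)/\tau}$.
- (c) If the duals are nonnegative combinations of $m$ fixed seminorms, then $\Gamma=O(\sqrt{\ln(e+m/\tau)})$.
- (d) Each family in Table 1 has $\Gamma=O(a_{\mathcal N})$.

*Proof.* Fix $g_{1:n}$.

(a) Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(\langle g_i,x\rangle)_{i\le n}:x\in\mathbb R^d\}$. In every norm, Cauchy–Schwarz gives $\|\xi\|_*\le\|\Pi\epsilon\|_2\sqrt Q$. Moreover, $\mathbb E\|\Pi\epsilon\|_2^2\le\min\{d,n\}$.

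(b) By Fact 3 and a union bound, the largest ratio exceeds $\sqrt{8(1+(\ln K+t)/\tau)}$ with probability at most $e^{-t}$. This expression is concave in $t$, so the expected largest ratio is at most its value at $t=1$.

(c) Discard the seminorms that vanish on all the $g_i$. Scale the others so that their values $Z_j$ at $\xi$ have mean $1$. By homogeneity, it suffices to consider coefficient vectors $\alpha\ge0$ with $\sum_j\alpha_j=1$. The corresponding value $\rho_\alpha$ is at least $1$.

Let $\kappa=\lceil\tau\rceil$ and round down to $\alpha'=\lfloor\kappa\alpha\rfloor/\kappa$. Then $\rho_{\alpha'}\le\rho_\alpha$. The remainder $\alpha-\alpha'$ has entries at most $1/\kappa$ and sum at most $1$. Therefore, for every $\theta\ge0$,
$$
\sup_\alpha\frac{\langle\alpha,Z\rangle}{\rho_\alpha}\le\max_{\alpha'}\frac{\langle\alpha',Z\rangle}{\rho_{\alpha'}}+\theta+\frac1\kappa\sum_j(Z_j-\theta)_+.
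$$
There are at most $\binom{m+\kappa}\kappa\le(e(1+m/\kappa))^\kappa$ vectors $\alpha'$. By (b), the first term has mean $O(\sqrt{\ln(e+m/\tau)})$. Fact 3 gives $\mathbb P(Z_j>1+y)\le e^{-y^2/16}$. With $\theta=1+4\sqrt{\ln(1+m/\kappa)}$, integration yields $\mathbb E(Z_j-\theta)_+\le4\kappa/m$. So the last term has mean at most $4$.

(d) The family of all norms is covered by (a). For $p$-norms, let $m=\lceil\log_2d\rceil$. Every $p$-norm is within a factor $2$ of one with $1/p\in\{0,1/m,\dots,1\}$, so (b) applies.

For the other two families, fix the signs and a norm, and choose $x$ with $\|x\|\le1$ and $\langle x,\xi\rangle=\|\xi\|_*$. If the norm is unconditional, the seminorm $g\mapsto\sum_j|x_j||g_j|$ is at most $\|g\|_*$ everywhere, with equality at $\xi$. Its ratio is thus at least the ratio of the norm, and (c) applies with $m=d$.

If the norm is symmetric, let $T_j(g)=\sum_{i\le j}g_i^\downarrow$ and $x^\downarrow_{d+1}=0$, and write
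$$
\langle x^\downarrow,g^\downarrow\rangle=\sum_j(x_j^\downarrow-x_{j+1}^\downarrow)T_j(g).
$$
Replace each $T_j$ by $T_{j'}$, where $j'$ is the largest power of two not exceeding $j$. By (2), the resulting seminorm is at most $\|g\|_*$ everywhere and at least $\|\xi\|_*/2$ at $\xi$. Now (c) applies with $m=1+\lfloor\log_2d\rfloor$. ∎

**Theorem 2.** For each family in Table 1, and all $d\ge3$, $\delta\le1/4$ and $n\ge\tau$,
$$
\sup_G\mathrm{PoA}(\mathcal N,G)=\Theta\big(\min\{a_{\mathcal N},\sqrt{n/\tau}\}\big).
$$

The upper bounds follow from (5) and Lemma 3(a, d). Appendix B proves the lower bounds.

At constant confidence, adapting to all symmetric norms is no harder than adapting to all $p$-norms. The two families separate at higher confidence. For large $n$, the $p$-norms become free at $\delta=(\ln d)^{-\Omega(1)}$, while the symmetric norms become free only at $\delta=d^{-\Omega(1)}$.

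## 4 Simultaneously adapting to distance, Lipschitz constants and geometry

We now drop the assumption that $G$ is known. As in [1], we use a loose upper estimate.

**Assumption 1.** The problem has an unknown gradient set $G$, contained in a known symmetric convex body $\hat G$. For each norm, write $\hat L=\max_{g\in\hat G}\|g\|_*$.

The algorithm takes a finite list of norms $\|\cdot\|_{(k)}$, each with a price $a_k\ge1$ and a confidence parameter $\tau_k\ge\tau$. A subscript $k$ marks quantities computed in the $k$th norm.

**Condition 2.** We have $\sum_ke^{-\tau_k}\le e^{-\tau}$, and for all $g_{1:n}$,
$$
\mathbb E\max_k\frac{\|\xi\|_{(k)*}}{a_k\rho_k(g_{1:n})}\le1.
$$

> **Algorithm 2.** Input: the list, $\hat G$, and $f_1,\dots,f_{4n}$.
>
> 1. Compute $\hat\rho_k=\rho_k(S_{3n+1:4n})+\hat L_k\tau_k$ for each $k$.
> 2. Let $N$ be the norm whose unit ball is the convex hull of the balls $\{x:\|x\|_{(k)}\le n/(a_k\hat\rho_k)\}$.
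> 3. Output the result $z$ of Algorithm 1 on $f_1,\dots,f_{3n}$, with norm $N$ and $\lambda=12$.

The method never selects among trained models. As a result, the length of the list enters the next bound only through the prices and a term of order $1/n$.

**Proposition 2.** Under Assumption 1 and Condition 2, with probability at least $1-\delta$, for all $u\in\mathcal X$ and all $k$,
$$
F(z)-F(u)\le1512\,a_k\Big(r(G,\|\cdot\|_{(k)})+\frac{\hat L_k\tau_k}n\Big)\|u\|_{(k)}.
$$

*Proof.* Let $\bar\rho_k=\mathbb EW_k(S_{1:n})+\sqrt{\tau\,\mathbb EQ_k(S_{1:n})}$. Apply Lemma 4 to $W_k$ and $Q_k$ at level $\tau_k$. With probability at least $1-2e^{-\tau}$, for every $k$,
$$
\bar\rho_k\le2\rho_k(S_{3n+1:4n})+(2+\sqrt2)\hat L_k\tau_k\le4\hat\rho_k.
$$
Fix a value of the last batch for which this holds. We verify Condition 1 for $N$, whose dual is $g\mapsto\max_kn\|g\|_{(k)*}/(a_k\hat\rho_k)$.

Part (c) holds because $n\hat L_k/\hat\rho_k\le n/\tau$.

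For part (b), the function $x\mapsto\mathbb Eh_{G(S)}(x)^2$ is convex. Its maximum on the unit ball of $N$ is therefore attained on one of the constituent balls. On the $k$th ball it is at most $n\,\mathbb EQ_k(S_{1:n})/\hat\rho_k^2\le16n/\tau$.

For part (a), Condition 2 and monotonicity of $\rho_k$ show that, in the norm $N$,
$$
W(S_{1:n})\le n\max_k\rho_k(S_{1:n})/\hat\rho_k.
$$
Apply Lemma 4 at level $\tau_k+t$. With probability at least $1-2e^{-\tau-t}\ge1-e^{-t}$, for every $k$,
$$
\rho_k(S_{1:n})\le2\bar\rho_k+2\hat L_k(\tau_k+t)\le(10+2t)\hat\rho_k.
$$
Integrating over $t\ge0$ gives $\mathbb EW(S_{1:n})\le12n$.

Proposition 1 now gives $F(z)-F(u)\le1512N(u)$ for all $u$, with total failure probability at most $7e^{-\tau}=\delta$. Finally, $N(u)\le a_k\hat\rho_k\|u\|_{(k)}/n$ and $\hat\rho_k\le\rho_k(G)+\hat L_k\tau_k$. ∎

**Theorem 3.** Suppose Assumption 1 holds. There is an algorithm that uses $4n$ samples, is given only $\mathcal X$, $\hat G$ and $\delta$, and returns $z$ with the following property. With probability at least $1-\delta$, for every $u\in\mathcal X$ and every symmetric norm,
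$$
F(z)-F(u)\le O(a)\Big(r(G,\|\cdot\|)+\frac{\hat L\,\tau'}n\Big)\|u\|,
$$
where $a$ and $\tau'$ are as follows.

| Norm | $a$ | $\tau'$ |
|---|---|---|
| $p\in\{1,2,\infty\}$ | $1$ | $\tau$ |
| Any $p$-norm | $\sqrt{1+(\ln\ln d)/\tau}$ | $\tau+\ln\ln d$ |
| Any symmetric norm | $\sqrt{\ln(e+(\ln d)/\tau)}$ | $\tau+\ln d$ |

*Proof.* Let $m=\lceil\log_2d\rceil$. We concatenate three lists.

- $\mathcal N_1$ contains the $p$-norms with $p\in\{1,2,\infty\}$.
- $\mathcal N_2$ contains the $p$-norms with $1/p\in\{0,1/m,\dots,1\}$.
- $\mathcal N_3$ contains the norms with dual $g\mapsto\langle w,g^\downarrow\rangle$. Here $w$ is nonincreasing, has $w_1=1$, takes values in $\{1,1/2,\dots,2^{-m}\}$, and is constant on each block $\{2^b,\dots,2^{b+1}-1\}\cap[d]$. There are at most $\binom{2m}m\le4d^2$ such vectors.

Give each member of $\mathcal N_i$ the parameters $a_k=3\max\{1,\Gamma(\mathcal N_i)\}$ and $\tau_k=\tau+\ln(3|\mathcal N_i|)$. Condition 2 follows by bounding the maximum over the three lists by a sum. Lemma 3 shows that $a_k=O(a)$ in the corresponding row. Proposition 2 gives the first row directly. It gives the second row because every $p$-norm is within a factor $2$ of a member of $\mathcal N_2$.

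For the third row, fix a symmetric norm and $u\ne0$, and let $v=u/\|u\|_\infty$. On block $b$, let $w_j$ be $v^\downarrow_{2^b}$ rounded up to an allowed value. Then
$$
v_j^\downarrow\le w_j\le2v^\downarrow_{\lceil j/2\rceil}+1/d.
$$
Using $g_j^\downarrow\le g^\downarrow_{\lceil j/2\rceil}$, $v_1^\downarrow=1$ and (2), we obtain, for all $g$,
$$
\langle v,g\rangle\le\langle w,g^\downarrow\rangle\le4\langle v^\downarrow,g^\downarrow\rangle+g_1^\downarrow\le5\|v\|\,\|g\|_*.
$$
Let $k$ index this member of $\mathcal N_3$. The first inequality gives $\|u\|_{(k)}\le\|u\|_\infty$. The others give $r(G,\|\cdot\|_{(k)})\le5\|v\|\,r(G,\|\cdot\|)$ and $\hat L_k\le5\|v\|\hat L$. Substituting into Proposition 2 completes the proof. ∎

**Comparison with (1).** Let $G$ be the intersection of the Euclidean ball and the coordinate box in (1), and define $\hat G$ from the upper estimates. The standard bounds on $W(G)/\sqrt n$ for $p=2,1,\infty$ are $L$, $\|\mathbf L\|_\infty\sqrt{2\ln(2d)}$ and $\|\mathbf L\|_1$. The hypotheses $\hat L\le L\sqrt{n/\ln(1/\delta)}$ and $\hat{\mathbf L}_j\le\mathbf L_j\sqrt{n/\ln(d/\delta)}$ of [1] absorb the $1/n$ term. Thus the first row of Theorem 3 recovers (1) and extends it to every comparator.

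The other rows can improve on (1) by a power of $d$. Let $G$ be the box with $\mathbf L_j=j^{-3/4}$, let $x_j^\star=j^{-1/4}$, take $\hat G=G$, and fix $\delta$. The right side of (1) is of order $d^{1/4}/\sqrt n$. Since $\|\mathbf L\|_{4/3}\|x^\star\|_4=\sum_j1/j$, Theorem 3 with $p=4$ gives $O(\ln d\,\sqrt{\ln\ln d}/\sqrt n)$.

**Optimality.** In any norm, the $1/n$ term is absorbed whenever $\hat L\le L\sqrt{n\tau}/\tau'$. For $n\ge\tau a^2$, Theorem 2 shows that the factors $a$ are optimal up to constants, even for algorithms that know $G$.

**Matrices.** For $d\times d$ matrix variables, let $x^\downarrow$ denote the singular values. By von Neumann's trace inequality, (2) holds for unitarily invariant norms, and $\langle w,g^\downarrow\rangle$ and $T_j(g)$ remain norms. The proof of the third row uses nothing else, so that row also holds for all unitarily invariant norms.

**Limitations.** These results concern sample complexity. The algorithms maximize over gradient sets and average exponentially many ERMs, and we make no claim about running time. Our upper bounds for the last two rows of Table 1 assume that $G$ is known. We do not know whether the $\ln d$ in the lower-order term of Theorem 3 is necessary.

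## References

[1] J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon, O. Hinder. The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336, 2025.

[2] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.

[3] I. Kreisler, Y. Carmon, O. Hinder. Clipping the price of adaptivity at the tail. arXiv:2606.22669, 2026.

[4] D. Foster, S. Kale, M. Mohri, K. Sridharan. Parameter-free online learning via model selection. NeurIPS, 2017.

[5] A. Cutkosky. Combining online learning guarantees. COLT, 2019.

[6] D. Martínez-Rubio, F. Orabona. The radiant dissent of gradient descent methods. arXiv:2612.12891, 2026.

[7] D. Foster, A. Rakhlin, K. Sridharan. Adaptive online learning. NeurIPS, 2015.

[8] L. Breiman. Bagging predictors. Machine Learning, 1996.

[9] J. Soloff, R. Barber, R. Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511, 2024.

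[10] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.

[11] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[12] D. Chakrabarty, C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. STOC, 2019.

[13] T. Kesselheim, M. Molinaro, S. Singla. Online and bandit algorithms beyond $\ell_p$ norms. arXiv:2210.13755, 2022.

[14] D. Bertsekas. Stochastic optimization problems with nondifferentiable cost functionals. J. Optim. Theory Appl., 1973.

[15] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math., 2002.

[16] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[17] S. Szarek. On the best constants in the Khinchin inequality. Studia Math., 1976.

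## A Well-known results

**Fact 1** ([14]). For finite convex $f(\cdot;s)$ with finite expectation $F$, every $g\in\partial F(x)$ equals $\mathbb Eg(S)$ for a measurable selection $g(s)\in\partial f(x;s)$.

**Fact 2** (Bousquet's inequality [15]). Let $V_i$ be i.i.d. centered vectors with $\|V_i\|_*\le c$ and $\mathbb E\langle V_i,x\rangle^2\le\sigma^2$ for all $\|x\|\le1$. Let $Z=\|\sum_{i\le n}V_i\|_*$. With probability at least $1-e^{-t}$,
$$
Z\le\mathbb EZ+\sqrt{2t(n\sigma^2+2c\,\mathbb EZ)}+ct/3.
$$

**Fact 3** ([16, Theorem 6.10] and [17]). For fixed $g_{1:n}$ and any seminorm $\|\cdot\|_*$,
$$
\mathbb P\Big(\|\xi\|_*>W(g_{1:n})+\sqrt{8tQ(g_{1:n})}\Big)\le e^{-t}.
$$
For real $c_i$, we have $\mathbb E|\sum_ic_i\epsilon_i|\ge\|c\|_2/\sqrt2$. In particular, $Q(g_{1:n})\le2W(g_{1:n})^2$.

**Fact 4** ([16, Theorem 6.12]). Let $Z\ge0$ be a function of independent variables. Suppose there are $Z_i$, not depending on the $i$th variable, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then $\ln\mathbb Ee^{\theta Z}\le(e^\theta-1)\mathbb EZ$ for all real $\theta$.

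**Lemma 4.** Suppose that, almost surely, $\|g\|_*\le\beta$ on $G(S)$. Let $(Z,c)$ be either $(W(S_{1:m}),\beta)$ or $(Q(S_{1:m}),\beta^2)$. For every $t>0$, each of
$$
Z\le2\,\mathbb EZ+ct\qquad\text{and}\qquad\mathbb EZ\le2Z+2ct
$$
holds with probability at least $1-e^{-t}$.

*Proof.* Let $Z_i$ be the same quantity with sample $i$ removed, so that $Z_i\le Z$. For $W$, take maximizing vectors $g_j$ and unit vectors $x_\epsilon$ with $\langle\xi,x_\epsilon\rangle=\|\xi\|_*$. Then $Z-Z_i\le\mathbb E_\epsilon\langle\epsilon_ig_i,x_\epsilon\rangle$. For $Q$, take a maximizing $x$. Then $Z-Z_i\le h_{G(S_i)}(x)^2$. In both cases these upper bounds are at most $c$ and sum to $Z$. Apply Fact 4 to $Z/c$ with $\theta=\pm1$, followed by Markov's inequality. ∎

## B Proof of the lower bounds in Theorem 2

We bound (5) from below using finitely many norms from each family. Some of our sets $G$ have empty interior. Adding a small Euclidean ball repairs this and changes the finitely many values $\rho(G)$ by an arbitrarily small amount.

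We use the following observation. For $k\ge1$ and $M\ge2$, there are $z_1,\dots,z_k\in\{0,\pm1\}^M$ with
$$
\mathbb E\Big\|\sum_i\epsilon_iz_i\Big\|_\infty\ge\tfrac12\sqrt{kj},\qquad j=\min\{k,\lfloor\log_2M\rfloor\}.\tag{6}
$$
To see this, form $j$ groups of $\lfloor k/j\rfloor\ge k/(2j)$ indices and set the remaining $z_i$ to zero. Let $2^j$ of the coordinates run through all sign patterns that are constant on groups. The maximum is then at least the sum of the absolute group sums. By Fact 3, each of these has mean at least $\sqrt{k/(4j)}$.

**All $p$-norms.** Let $m=\lfloor\frac12\sqrt{\log_2(d/2)}\rfloor$. If $m<2$, then $d$ is bounded and the constant term in (5) suffices. Otherwise take disjoint coordinate blocks of sizes $2^{4mb}$ for $b\in[m]$. Their total size is at most $2^{4m^2+1}\le d$. Let $v_b$ equal $2^{-2mb-b^2}$ on block $b$ and zero elsewhere. Let $G$ be the box $\{g:|g_j|\le\mathbf L_j\}$ with $\mathbf L=\sum_bv_b$.

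For $c\in[m]$, put $1/q_c=1/2+c/(2m)$ and use the dual norm $2^{-c^2}\|\cdot\|_{q_c}$. The scaling does not affect (5). In this norm $v_b$ has length $2^{-(b-c)^2}$, so $\mathbf L$ has length at most $3$. For $q\le2$ and $g_i\in G$, Jensen's inequality gives $\mathbb E\|\xi\|_q\le\sqrt n\|\mathbf L\|_q$. Hence $\rho(G)\le6\sqrt{n\tau}$ for each $c$.

The $c$th dual norm of $\sum_bz_bv_b$ is at least $|z_c|$. Applying (6) with $k=n$ and $M=m$, the maximum in (5) is at least $\frac1{12}\sqrt{\min\{n,\lfloor\log_2m\rfloor\}/\tau}$. Since $\log_2m=\Theta(\ln\ln d)$, this is the claim.

**Symmetric and unconditional norms.** Let $\kappa=\lceil\tau\rceil$. Set $M=\lfloor(\log_4d-1)/\kappa\rfloor$ in the symmetric case and $M=\lfloor d/\kappa\rfloor$ in the unconditional case. If $M<2$, the constant term in (5) suffices.

Otherwise split $[\kappa M]$ into consecutive intervals $I_1,\dots,I_\kappa$ of length $M$. Let $T$ range over the sets containing exactly one index from each interval, and put $\omega_b=\sum_{c\in T}2^{-|b-c|}$. Each interval has total $\omega$-weight at most $7$. Indeed, its own element of $T$ contributes at most $3$, and an element $i$ intervals away contributes at most $2^{1-i}$.

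We construct disjointly supported vectors $v_b$, and for each $T$ a member of the family whose dual $\|\cdot\|_T$ satisfies
$$
\sum_{c\in T}|z_c|\le\Big\|\sum_bz_bv_b\Big\|_T\le\sum_b\omega_b|z_b|.\tag{7}
$$
In the unconditional case, take $v_b=e_b$ and $\|g\|_T=\sum_{b\le d}\omega_b|g_b|$.

In the symmetric case, let $v_b$ equal $2^{-b}$ on a block of $4^b$ coordinates. These blocks fit in $[d]$. Take $w=\sum_{c\in T}v_c$ and $\|g\|_T=\langle w^\downarrow,g^\downarrow\rangle$. The lower bound in (7) follows from $\|g\|_T\ge\sum_jw_j|g_j|$. The upper bound follows from subadditivity of $\langle w^\downarrow,g^\downarrow\rangle$ in each argument and the identity $\langle v_c^\downarrow,v_b^\downarrow\rangle=2^{-|b-c|}$.

Now let
$$
G=\Big\{\sum_bz_bv_b:\ \sum_{t\le\kappa}\max_{b\in I_t}|z_b|\le1\Big\}.
$$
By (7), $L\le7$ for every $T$. By convexity, $W(G)$ is attained at extreme points of $G$, each of which uses only one interval. If $n_t$ of these points use $I_t$, then (7) gives $W(G)\le7\sum_t\sqrt{n_t}\le7\sqrt{\kappa n}$. Thus $\rho(G)\le14\sqrt{\kappa n}$.

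For the numerator of (5), assign $k=\lfloor n/\kappa\rfloor\ge n/(2\kappa)$ vectors from (6) to each interval, and set the remaining vectors to zero. Let $T$ pick the coefficient of $\xi$ with the largest absolute value in each interval. This gives $\mathbb E\max_T\|\xi\|_T\ge\frac\kappa2\sqrt{kj}$. The maximum in (5) is therefore at least
$$
\tfrac1{40}\sqrt{\min\{\lfloor n/\kappa\rfloor,\lfloor\log_2M\rfloor\}},
$$
which is the claim for both families.

**All norms.** Let $G$ be the unit ball of $\|\cdot\|_1$. For $u\in\{\pm1\}^d$, use the dual norm $(\langle u,g\rangle^2+\|g\|_2^2)^{1/2}$. It comes from an inner product and is at most $\sqrt2$ on $G$, so $\rho(G)\le2\sqrt{2n\tau}$. Its maximum over $u$ is at least $\|g\|_1$.

Let $j=\min\{d,n\}$. Use each of $e_1,\dots,e_j$ exactly $\lfloor n/j\rfloor$ times among the $g_i$, and set the rest to zero. Fact 3 gives $\mathbb E\|\xi\|_1\ge\frac12\sqrt{nj}$. The maximum in (5) is therefore at least $\frac16\sqrt{\min\{d,n\}/\tau}$. ∎
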